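# A One-Block Proof of the k-Condition for Persistency in Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in a pairwise Markov Random Field (MRF) becomes easier once some variables are known to take the same labels in every global minimizer. Wang and Zabih gave a hierarchy of sufficient conditions for this property. Their $k$-condition applies to a labeling of a set $S$ of at least $k$ variables that minimizes every pairwise term inside $S$, and it imposes inequalities on every $k$-element block of $S$. We give a simpler proof of their theorem, for all $k$ and arbitrary finite label sets. The proof fixes one block, consisting of the $k$ variables of smallest weight, and makes one comparison of energies. It needs neither a case split on the number of changed variables nor an average over blocks. It also shows that $2^k-1$ of the $\binom{|S|}{k}(2^k-1)$ inequalities in the hypothesis already give the conclusion.

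## 1. Introduction

A pairwise MRF consists of a finite undirected graph $G=(V,\mathcal E)$, a finite nonempty label set $\mathcal L_i$ for each $i\in V$, and real-valued unary and pairwise costs $\theta_i$ and $\theta_{ij}$. The inference problem asks for a labeling that minimizes the energy

$$E(y)=\sum_{i\in V}\theta_i(y_i)+\sum_{ij\in\mathcal E}\theta_{ij}(y_i,y_j). \tag{1}$$

Two labels are already enough to make this problem NP-hard [1].

### 1.1. Optimal partial labelings

A labeling $x_S$ of a subset $S\subseteq V$ is *persistent* when all minimizers of (1) agree with it. The variables in $S$ can then be fixed before inference begins. Dead End Elimination (DEE) [2, 3] looks for such labels one variable at a time.

Wang and Zabih [9] test a whole set at once. They assume that $x_S$ minimizes each pairwise term inside $S$, and they choose a level $1\le k\le |S|$. Their main theorem [9, Theorem 5] states that $x_S$ is persistent if one inequality holds for every block $B\subseteq S$ of size $k$ and every nonempty $C\subseteq B$. Each inequality concerns a change to at most $k$ variables, whereas a competing labeling may differ from $x_S$ on any set $A\subseteq S$. A proof has to bridge this gap.

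### 1.2. Contributions and outline

We bridge it by choosing a block before looking at the competitor. The inequalities assign a weight to each variable. They force the $k$ lightest variables to have positive total weight, so every other variable has positive weight individually. Changes inside the lightest block are then covered by the hypothesis, and changes outside it only increase our lower bound on the energy difference. Table 1 compares the two proofs.

| | Wang and Zabih [9] | This paper |
|---|---|---|
| Intermediate criterion | Their Theorem 3 | None |
| Case split on the size of $A$ | At most $k$, or more than $k$ | None |
| Choice of blocks | Depends on $A$ | One block for all $A$ |
| Treatment of large $A$ | Double counting over all $k$-subsets of $A$ | Same as for small $A$ |
| Inequalities used | $\binom{\lvert S\rvert}{k}(2^k-1)$ | $2^k-1$ |

*Table 1. The two proofs. Here $A$ is the set on which a competing labeling differs from $x_S$.*

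Section 2 discusses earlier work. Section 3 gives the proof, which relies on no outside result, and records the weaker hypothesis that it actually uses. Section 4 contains two examples.

## 2. Related Work

Persistency and autarky are standard notions in pseudo-boolean optimization [1]. Persistent labels can be found by max-flow, as in QPBO [1, 4] and Kovtun's method [5], or by linear programming [6, 7]. Proving persistency by overwriting part of an arbitrary labeling is also standard. Shekhovtsov's improving mappings [6] give a general form of this technique.

Our energy estimate uses familiar ideas. Bounding each edge by its worst-case energy difference goes back to Goldstein's form of DEE [3]. Swoboda et al. [7] absorb the edges leaving $S$ into unary terms, as our weights do.

The closest work is the original proof [9]. It first bounds the energy difference term by term, which gives a sufficient inequality for each nonempty $A\subseteq S$. If $|A|\le k$, it verifies that inequality by extending $A$ to a block. If $|A|>k$, it sums over all blocks contained in $A$. We compare with this argument as presented in the main text of [9], which defers details to a supplement. We know of no different proof. The follow-up [8] uses the method of [9] as a baseline for a rule that is allowed to make errors.

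We keep the termwise estimate of [9], in a reduced form that we prove in place. The idea of splitting $A$ along a fixed partition of $S$ also appears there, in the proof of a separate criterion that assumes a suitable partition is given [9, Lemma 6]. Our addition is the observation that the $k$-condition itself supplies one block that serves for every $A$.

## 3. One-Block Relaxation of Persistency

**Notation and preliminaries.** Each edge occurs once in (1), and we set $\theta_{ji}(b,a)=\theta_{ij}(a,b)$. For a full labeling $y$, we write $x_S\oplus y_{V\setminus S}$ for the labeling equal to $x_S$ on $S$ and to $y$ elsewhere.

**Definition 1.** A partial labeling $x_S$ is an *autarky* if $E(x_S\oplus y_{V\setminus S})<E(y)$ for every full labeling $y$ with $y_S\ne x_S$.

An autarky is persistent, since no labeling that disagrees with it can be a minimizer.

**Definition 2** ([9]). A partial labeling $x_S$ is an *independent local minimum* (ILM) if $(x_i,x_j)$ minimizes $\theta_{ij}$ for every edge with both ends in $S$.

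### 3.1. Persistency decision problem

Fix $x_S$. The *weight* of a variable $i\in S$ is

$$w_i:=\min_{a\ne x_i}\big(\theta_i(a)-\theta_i(x_i)\big)+\sum_{j\notin S:\ ij\in\mathcal E}\ \min_{a\ne x_i,\ b\in\mathcal L_j}\big(\theta_{ij}(a,b)-\theta_{ij}(x_i,b)\big). \tag{2}$$

For an ordered pair of adjacent variables $i,j\in S$, let

$$c_{ij}:=\min_{a\ne x_i}\big(\theta_{ij}(a,x_j)-\theta_{ij}(x_i,x_j)\big). \tag{3}$$

Here $a$ ranges over $\mathcal L_i$, and an empty minimum is $+\infty$. Write $w(C)=\sum_{i\in C}w_i$. For disjoint $C,D\subseteq S$, write $c(C,D)$ for the sum of $c_{ij}$ over the edges with $i\in C$ and $j\in D$.

In the notation of [9], $w_i=\delta_i(x_i)+\sum_{j\notin S:\,ij\in\mathcal E}\delta^i_{ij}(x_i,\cdot)$ and $c_{ij}=\delta^i_{ij}(x_i,x_j)$. Thus (4) below is exactly their inequality (7).

**Theorem 3** ($k$-condition; Wang and Zabih). *Let $x_S$ be an ILM labeling and let $1\le k\le|S|$. Suppose that every $B\subseteq S$ of size $k$ satisfies*

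$$w(C)+c(C,B\setminus C)>0\qquad\text{for all nonempty }C\subseteq B. \tag{4}$$

*Then $x_S$ is an autarky, and hence persistent.*

*Proof.* Let $B$ consist of $k$ variables of smallest weight in $S$, with ties broken arbitrarily. Taking $C=B$ in (4) gives $w(B)>0$. So some weight in $B$ is positive, and therefore

$$w_i>0\qquad\text{for all } i\in S\setminus B. \tag{5}$$

Let $y$ be a full labeling for which $A=\{i\in S: y_i\ne x_i\}$ is nonempty, and put $C=A\cap B$. Expand $E(y)-E(x_S\oplus y_{V\setminus S})$ using (1). Terms that involve no variable of $A$ cancel. For each $i\in A$, the unary term at $i$ and the edges from $i$ to $V\setminus S$ together contribute at least $w_i$.

The remaining terms are edges inside $S$. An edge from $i\in C$ to $j\in B\setminus C$ contributes at least $c_{ij}$, since $y_i\ne x_i$ and $y_j=x_j$. Every other edge inside $S$ contributes at least $0$, since $x_S$ is ILM. Hence

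$$E(y)-E(x_S\oplus y_{V\setminus S})\ \ge\ \big[\,w(C)+c(C,B\setminus C)\,\big]+w(A\setminus B). \tag{6}$$

By (4) and (5), each of the two summands is positive if its set ($C$ or $A\setminus B$) is nonempty, and it is zero otherwise. These two sets have union $A\neq\emptyset$, so the right side is positive. $\square$

### 3.2. Testing a single block

The proof used (4) for just one block, and it used the choice of that block only to obtain (5). We have therefore also proved the following.

**Corollary 4.** *Let $x_S$ be an ILM labeling. If some $B\subseteq S$ satisfies (4) and (5), then $x_S$ is an autarky. If $B$ consists of $k\ge1$ variables of smallest weight in $S$, then (4) for this block alone is sufficient.*

Once the weights are known, one can select the lightest block and check its $2^k-1$ inequalities. This test accepts every ILM labeling that the $k$-condition accepts.

**The boundary term.** The statement of [9, Theorem 5] sums its boundary term over edges to $V\setminus S$, as we do. One step of the proof sketch there writes $V\setminus B$ instead. Persistency also follows if the hypothesis is read in that second way. Each restriction $x_B$ is ILM, so Theorem 3 applies with $B$ in the role of $S$. Every $x_B$ is then persistent, and the blocks cover $S$.

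## 4. Examples

Both examples have labels $\{0,1\}$ and Potts costs, with $\theta_{ij}(a,b)=2$ for $a\ne b$ and $\theta_{ij}(a,a)=0$. We take $S=V$ and the all-zero labeling $x$. This labeling is ILM, and we have $w_i=\theta_i(1)-\theta_i(0)$ and $c_{ij}=2$.

**One block can certify more.** Let $G$ be the path $1,2,\dots,n$ with $n\ge3$. Set $\theta_i(0)=1$ for all $i$, and choose $\theta_i(1)$ so that the weights are $-1,2,3,\dots,3$. The lightest block of size two is $B=\{1,2\}$. For $C=\{1\},\{2\},\{1,2\}$, the left side of (4) equals $1,4,1$ respectively. Corollary 4 thus proves persistency with three inequalities.

In contrast, the full $k$-condition fails for every $k<n$. Take a block that contains $1$ but not $2$, and let $C=\{1\}$. The left side of (4) is then $-1$.

**Edges leaving the block cannot simply be added.** For $k=1$, condition (4) says that every $w_i$ is positive. Display (8) of [9], which is presented as this special case, instead reads $w_i+c(\{i\},S\setminus\{i\})>0$ for all $i\in S$. This differs from the hypothesis of their theorem, and it does not imply persistency. On a single edge, give both variables the costs $\theta_i(0)=1$ and $\theta_i(1)=0$. Both inequalities read $-1+2>0$, yet $E(1,1)=0<2=E(0,0)$. Their Theorem 5 as stated, which is our Theorem 3, is unaffected.

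## References

[1] E. Boros and P. L. Hammer. Pseudo-boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[2] J. Desmet, M. De Maeyer, B. Hazes, and I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 356:539–542, 1992.

[3] R. F. Goldstein. Efficient rotamer elimination applied to protein side-chains and related spin glasses. *Biophysical Journal*, 66(5):1335–1340, 1994.

[4] V. Kolmogorov and C. Rother. Minimizing nonsubmodular functions with graph cuts: a review. *TPAMI*, 29(7):1274–1279, 2007.

[5] I. Kovtun. Partial optimal labeling search for a NP-hard subclass of (max,+) problems. In *Pattern Recognition*, pages 402–409, 2003.

[6] A. Shekhovtsov. Maximum persistency in energy minimization. In *CVPR*, pages 1162–1169, 2014. arXiv:1404.3653.

[7] P. Swoboda, A. Shekhovtsov, J. H. Kappes, C. Schnörr, and B. Savchynskyy. Partial optimality by pruning for MAP-inference with general graphical models. *TPAMI*, 2016. arXiv:1410.6641.

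[8] C. Wang, C. Herrmann, and R. Zabih. A discriminative view of MRF pre-processing algorithms. In *ICCV*, 2017. arXiv:1708.02668.

[9] C. Wang and R. Zabih. Relaxation-based preprocessing techniques for Markov random field inference. In *CVPR*, pages 5830–5838, 2016.
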